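# How Label Blind Can Unlabeled Out-of-Distribution Detection Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Out-of-distribution (OOD) detectors that need no labels are attractive wherever annotation is expensive. Yang, Yu and Desell (2025) showed that such a detector fails when its training objective compresses the label away. They call this label blindness and test for it by holding out a random subset of the classes. We determine how far the failure can extend when the detector may be any algorithm. For $b$-bit inputs: I) we construct a random dataset on which $O(\log b)$ labeled examples give AUROC $0.99$, while every unlabeled detector with $2^{\Omega(b)}$ examples has expected AUROC at most $1/2+O(1/b)$, II) we prove that $1/b$ is optimal, by converting any successful labeled detector into an unlabeled one that beats chance by $\Omega(1/b)$ with polynomially more data, and III) we match the leading constants. If a fraction $p$ of the classes is kept, and labels achieve advantage $\gamma$ (detection rate minus false alarm rate) at the break-even threshold, then the best advantage that can be guaranteed without labels is
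$$\frac{\gamma+o(1)}{b}\,\log_2\Big(1+\frac{\gamma}{p(1-\gamma)}\Big).$$

## 1 Introduction

A deployed classifier will meet inputs from classes that it was never trained on, and a safe system should reject them. Several methods learn to do so from unlabeled in-distribution (ID) data alone (Tack et al., 2020; Sehwag et al., 2021).

Yang et al. (2025) identified a danger in this approach. Suppose that the input has two independent parts, one determining the surrogate task and the other determining the label. A minimal sufficient representation for the surrogate task then carries no label information. To expose this, they proposed the Adjacent OOD benchmark, which keeps a random 75% of the classes as ID and treats the rest as OOD. In their experiments, self-supervised and unsupervised detectors were often close to chance while a supervised baseline was not.

Their theorem concerns detectors that compress for a given objective. It leaves open whether a detector that discards nothing, and has far more data, would escape. General impossibility results for OOD detection do not settle this, because they choose the OOD distribution against the ID distribution. In the Adjacent benchmark the classes are fixed before the split, and every class takes both roles.

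We therefore ask: *if labels solve the Adjacent benchmark, how close to chance can the best unlabeled detector be forced?* Our contributions are the following.

- **Label blindness without a bottleneck.** We construct datasets with balanced classes and deterministic labels on which logarithmically many labeled examples nearly solve the task. Exponentially many unlabeled examples give advantage only $O(1/b)$, whatever the algorithm and whatever the split (Theorem 3.1).
- **A limit on label blindness.** On this benchmark, labels can always be removed from a detector while keeping advantage $\Omega(1/b)$ (Theorem 3.2). This is false for a fixed split (Proposition 4.2).
- **The exact worst case.** The two bounds agree, including the constant, for every fixed number of classes and every split size that keeps at least two of them (Corollary 3.3).

## 2 Preliminaries

### 2.1 The Adjacent OOD Task

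A *dataset* is a list $(P_1,\dots,P_K)$ of class distributions on a set $\mathcal X$ of size $N$. For $b$-bit inputs, $N=2^b$. Classes have equal weight. The *split* $S$ is a uniformly random $k$-subset of $[K]$, where $2\le k<K$, and $p=k/K$. The ID, OOD and pooled distributions are
$$P_S=\frac1k\sum_{c\in S}P_c,\qquad Q_S=\frac1{K-k}\sum_{c\notin S}P_c,\qquad \bar P=\frac1K\sum_c P_c .$$
They satisfy
$$\mathbb E_S P_S=\bar P,\qquad P_S-\bar P=(1-p)(P_S-Q_S).\tag{1}$$
For any weight function $P$ on $\mathcal X$, we write $P(f)=\sum_xP(x)f(x)$.

### 2.2 Labeled and Unlabeled Detectors

A *labeled detector* receives $n$ independent pairs $(x,y)$, with $y$ uniform in $S$ and $x\sim P_y$. An *unlabeled detector* receives $m$ independent draws from $P_S$. Either one returns a function $h:\mathcal X\to[0,1]$, the probability of flagging an input as OOD. Internal randomness is averaged into $h$. We put no limit on computation.

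**Definition 2.1.** The *false alarm rate* is $\mathbb E\,P_S(h)$ and the *detection rate* is $\mathbb E\,Q_S(h)$, with expectations over the split and the training data. The *advantage* is the detection rate minus the false alarm rate.

For a false alarm rate $\alpha$ and a detection rate $\beta$ with $0<\alpha<\beta<1$, put
$$t=p\alpha+(1-p)\beta,\qquad \rho=\frac{t(1-\alpha)}{\alpha(1-t)},\qquad \psi(\alpha,\beta)=(\beta-\alpha)\ln\rho.\tag{2}$$
Here $t$ is the fraction of the pooled data that is flagged. At the *break-even point*, where precision equals recall, $t$ equals the true OOD fraction $1-p$.

**Definition 2.2.** A detector *reaches level* $\gamma\in(0,1)$ if its false alarm rate is at most $(1-p)(1-\gamma)$ and its detection rate is at least $1-p(1-\gamma)$.

These two rates form the break-even point with advantage $\gamma$. At this point, (2) becomes
$$\rho(\gamma)=1+\frac{\gamma}{p(1-\gamma)},\qquad \psi(\gamma)=\gamma\ln\rho(\gamma).$$

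## 3 Guaranteed Failure and Its Limit

This section states two theorems and the corollary that joins them. All proofs are in Appendix B.

### 3.1 The Exact Extent of Label Blindness

**Theorem 3.1 (Label Blindness of Every Unlabeled Detector).** *Fix $2\le k<K$, $\gamma\in(0,1)$ and $\eta>0$. There are $C,\zeta>0$ such that, for all large $b$, there is a random dataset on $\{0,1\}^b$ with the following properties.*

1. *The classes have disjoint supports, so the label is a function of the input.*
2. *One polynomial-time labeled detector with $\lceil C\ln b\rceil$ examples reaches level $\gamma$ on every realization of the dataset and every split.*
3. *For every split, every unlabeled detector with at most $2^{\zeta b}$ examples has advantage at most $(\psi(\gamma)+\eta)/(b\ln2)$, in expectation over the dataset.*

The proof is in Appendices B.1–B.5.

The simplest version of the construction has $D$ attributes, each taking one of $K$ symbols. One secret attribute shows the symbol of the class. Every other attribute is a decoy, showing a random symbol from its own secret set of $k$ symbols. Each example also draws a noise level, and each of its attributes is independently replaced by a uniform symbol with that probability.

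Without labels, all attributes look alike: each has $k$ common symbols and $K-k$ rare ones. An OOD example has about one more rare symbol than an ID example. The varying noise level spreads the count of rare symbols over order $D$ values, so one more gives advantage only $O(1/D)$. Labels reveal which attribute matters, and a rare symbol in that attribute is strong evidence of a new class. To obtain the constant $\psi(\gamma)$, we replace "common" and "rare" by a ladder of frequencies with ratio close to $\rho(\gamma)$.

One might hope that a better construction would remove the remaining advantage. The next theorem rules this out.

**Theorem 3.2 (Label Removal).** *Fix $p$, rates $0<\alpha<\beta<1$, and $0<\eta<\psi(\alpha,\beta)$. There is $C=C(p,\alpha,\beta,\eta)$ such that the following holds for all $N\ge C$. For every labeled detector with $n\ge1$ examples, there is an unlabeled detector with at most $Cn\ln(NK)(\ln N)^3$ examples whose advantage is at least*
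$$\frac{\psi(\alpha,\beta)-\eta}{\ln N}$$
*on every dataset where the labeled detector has false alarm rate at most $\alpha$ and detection rate at least $\beta$.*

The proof is in Appendix B.6.

To see the idea, suppose that $P_S$ is known and positive. By (1),
$$\mathbb E_S\,(P_S-Q_S)(\ln P_S)=\frac1{1-p}\,\mathbb E_S\sum_x\big(P_S(x)-\bar P(x)\big)\ln\frac{P_S(x)}{\bar P(x)} .$$
The sum is a symmetrized Kullback–Leibler divergence, and a successful labeled detector shows that it is large. Held-out classes therefore have lower log-likelihood on average. Log-likelihood has an effective range of about $\ln N$, so a random threshold turns this gap into an advantage. Learning $P_S$ would take too many examples. The proof instead fits a small density model whose features are the functions that the labeled detector could output.

We now combine the theorems. Call a nonempty family $\mathcal F$ of datasets on $\{0,1\}^b$ *$(n,\gamma)$-detectable* if one labeled detector with $n$ examples reaches level $\gamma$ on all its members. Define
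$$V_b(n,m,\gamma)=\inf_{\mathcal F}\ \sup_{B}\ \inf_{\mathbf P\in\mathcal F}\ \big(\text{advantage of }B\text{ on }\mathbf P\big).$$
Here $\mathcal F$ ranges over $(n,\gamma)$-detectable families and $B$ over unlabeled detectors with $m$ examples. The detector $B$ may be designed for $\mathcal F$, so it has the same prior knowledge as the labeled detector.

**Corollary 3.3 (Exact Worst Case).** *Fix $2\le k<K$ and $\gamma\in(0,1)$. Let $b\to\infty$ with $n/\ln b\to\infty$, $m/(nb^4)\to\infty$ and $m=2^{o(b)}$. Then*
$$b\,V_b(n,m,\gamma)\longrightarrow\gamma\log_2\Big(1+\frac{\gamma}{p(1-\gamma)}\Big).$$

The proof is in Appendix B.7.

For example, take the 75% split, and suppose that labels detect 92.5% of OOD inputs with 2.5% false alarms. Then $\gamma=0.9$, and the advantage that can be guaranteed without labels is asymptotically $0.9\log_2(13)/b\approx3.33/b$.

### 3.2 Distinctions from the State-of-the-Art

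Theorem 3.1 and Corollary 3.3 of Yang et al. (2025) assume a representation that is minimal for a surrogate task independent of the label. Du et al. (2024) compare labeled and unlabeled training for spectral contrastive representations. Our lower bound assumes nothing about the detector.

Zhang et al. (2021), Fang et al. (2022) and Garov and Chaudhuri (2025) prove impossibility results in which the OOD distribution is chosen adversarially. Those results do not separate labeled from unlabeled detection under a random split. Garov and Chaudhuri remark that labels might reveal information about the OOD support. Theorem 3.1 shows that this can happen on all splits of one dataset at once. We know of no earlier counterpart to Theorem 3.2.

### 3.3 Theoretical Implications

Avoiding compression does not cure label blindness. In our construction, the attributes leave the detector near chance even if it is given their exact ID distribution (Lemma B.1).

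The failure also cannot be strengthened to exact chance for all unlabeled detectors, as long as some labeled detector succeeds and polynomially more unlabeled data is available. Across the range of $m$ in Corollary 3.3, further unlabeled data does not change the leading term.

Theorem 3.2 also applies to any finite representation fixed before the split, with $N$ equal to the number of its values. Compression that preserves labeled detection therefore improves the unlabeled guarantee.

## 4 Benchmarking for Label Blindness

### 4.1 The Bounds in Terms of AUROC

A scoring method returns a possibly randomized function $\mathcal X\to\mathbb R$. Its AUROC is the probability that an OOD input scores above an ID input, with ties broken at random. Define $V^{\rm AUC}_b(n,m,\varepsilon)$ like $V_b$, requiring labeled AUROC at least $1-\varepsilon$ and measuring unlabeled AUROC minus $1/2$.

**Corollary 4.1.** *Fix $0<\varepsilon\le1/16$. Under the conditions on $k,K,n,m$ in Corollary 3.3,*
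$$\frac14\log_2\Big(1+\frac{1-p}{2\sqrt\varepsilon}\Big)-o(1)\ \le\ b\,V_b^{\rm AUC}(n,m,\varepsilon)\ \le\ \log_2\Big(1+\frac1{2p\varepsilon}\Big)+o(1).$$

The proof is in Appendix B.7. The worst-case unlabeled AUROC is thus $1/2+\Theta(\log(1/\varepsilon)/b)$, with constants depending only on $p$.

### 4.2 Why the Random Split Matters

**Proposition 4.2.** *Fix one split $S$ and $\varepsilon>0$. There is a random dataset on a finite set such that, on this split, a labeled detector has advantage at least $1-\varepsilon$, while every unlabeled detector, with any number of examples, has expected advantage zero.*

The proof is in Appendix B.8. The positive guarantee of Theorem 3.2 therefore comes from the random split in the design of Yang et al. (2025).

## 5 Related Work

**Open-set and one-class detection.** Random class splits are also used in open-set recognition (Neal et al., 2018). Reiss et al. (2023) show that irrelevant attributes dilute density-based anomaly scores. Our decoys use the same effect, arranged to defeat every score. Our labeled detector flags inputs that lack a class-discriminative feature, as in the familiarity hypothesis of Dietterich and Guyer (2022). El-Yaniv and Nisenson (2010) show the value of randomized rejection when the ID distribution is known. Bleakley and Ramdas (2026) give better-than-chance guarantees for classification from one labeled example per class.

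**Proof techniques.** Averaging over a random parameter, so that a sum of per-coordinate effects becomes a derivative, is the idea behind fingerprinting arguments (Tardos, 2003; Bun et al., 2017). An uncertain noise level is also known to conceal signals in covert communication (Lee et al., 2015). Our density model combines feature induction (Della Pietra et al., 1997), complexity-penalized likelihood (Barron and Cover, 1991) and the simulation of a distribution against a family of tests (Trevisan et al., 2009).

## 6 Discussion

### 6.1 Impact on Future Research

Yang et al. (2025) ask how much label information the Adjacent benchmark needs. Our construction shows that $O(\log b)$ labels can be worth more than exponentially many unlabeled examples. We do not know whether a constant number of labels can produce the same separation.

Our constant is exact at the break-even point. At other operating points we have not shown that Theorem 3.2 is sharp, and for AUROC the bounds match up to a constant factor. The detector of Theorem 3.2 uses few examples but searches over exponentially many models.

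### 6.2 Impact on Real World Problems

The results are worst-case statements about balanced classes, and we do not claim that image datasets resemble our construction. They do show that a near-chance score need not indicate a poor surrogate objective. The unlabeled data may contain no indication of which attribute defines the classes.

## 7 Conclusion

On the Adjacent OOD benchmark, label blindness extends from bottleneck methods to all unlabeled detectors, up to a remaining advantage of $(\psi(\gamma)+o(1))/\ln N$. That advantage can always be recovered, so the lower bound cannot be improved to leading order.

## References

- A. Barron and T. Cover. Minimum complexity density estimation. *IEEE Trans. Inf. Theory*, 1991.
- K. Bleakley and A. Ramdas. Extreme classification: beating chance with one training example from each class. arXiv:2609.20897, 2026.
- M. Bun, T. Steinke and J. Ullman. Make up your mind: the price of online queries in differential privacy. *SODA*, 2017.
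- S. Della Pietra, V. Della Pietra and J. Lafferty. Inducing features of random fields. *IEEE TPAMI*, 1997.
- T. Dietterich and A. Guyer. The familiarity hypothesis: explaining the behavior of deep open set methods. *Pattern Recognition*, 2022.
- X. Du, Y. Sun and Y. Li. When and how does in-distribution label help out-of-distribution detection? *ICML*, 2024.
- R. El-Yaniv and M. Nisenson. On the foundations of adversarial single-class classification. arXiv:1010.4466, 2010.
- Z. Fang et al. Is out-of-distribution detection learnable? *NeurIPS*, 2022.
- K. Garov and K. Chaudhuri. A closer look at the learnability of out-of-distribution (OOD) detection. arXiv:2501.08821, 2025.
- S. Lee, R. Baxley, M. Weitnauer and B. Walkenhorst. Achieving undetectable communication. *IEEE J. Sel. Top. Signal Process.*, 2015.
- L. Neal et al. Open set learning with counterfactual images. *ECCV*, 2018.
- T. Reiss, N. Cohen and Y. Hoshen. No free lunch: the hazards of over-expressive representations in anomaly detection. arXiv:2306.07284, 2023.
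- V. Sehwag, M. Chiang and P. Mittal. SSD: a unified framework for self-supervised outlier detection. *ICLR*, 2021.
- J. Tack et al. CSI: novelty detection via contrastive learning on distributionally shifted instances. *NeurIPS*, 2020.
- G. Tardos. Optimal probabilistic fingerprint codes. *STOC*, 2003.
- L. Trevisan, M. Tulsiani and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.
- H. Yang, Q. Yu and T. Desell. Can we ignore labels in out-of-distribution detection? *ICLR*, 2025. arXiv:2504.14704.
- L. Zhang, M. Goldstein and R. Ranganath. Understanding failures in out-of-distribution detection with deep generative models. *ICML*, 2021.

# Appendix

## A Standard Facts

$(P_1)$ *Hoeffding's inequality.* The mean of $m$ independent variables, each in an interval of length $R$, differs from its expectation by at least $\delta$ with probability at most $2e^{-2m\delta^2/R^2}$.

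$(P_2)$ *Maximal inequality.* Among $G$ such means, possibly dependent on one another, the largest absolute deviation has expectation at most $R\sqrt{\ln(2G)/(2m)}$.

$(P_3)$ *Forward equation.* If $\xi_\lambda$ is a finite continuous-time Markov chain with generator $\mathcal L$, then $\frac{d}{d\lambda}\mathbb Ef(\xi_\lambda)=\mathbb E(\mathcal Lf)(\xi_\lambda)$ for every real or vector-valued $f$.

## B Main Theorems and Proofs

### B.1 The Decoy Dataset

The parameters are positive integers $D,L,s_0,\dots,s_{L-1}$ and a real number $\Lambda>0$. Put $s_L=0$, and let $\Omega$ be an alphabet of size $K\sum_\ell s_\ell$.

**Layouts.** A *layout* partitions $\Omega$ into blocks $B_{c,\ell}$ of size $s_\ell$, for $c\in[K]$ and $0\le\ell\le L$. Class $c$ *owns* the symbols in its blocks. Let $B_{<\ell}$ be the union of all blocks of level below $\ell$, and define
$$M_\ell=|B_{<\ell}|+ks_\ell,\qquad \gamma_\ell=\frac{ks_\ell}{M_\ell},\qquad \mu_{c,\ell}=\frac{\mathbf 1_{B_{<\ell}}+k\,\mathbf 1_{B_{c,\ell}}}{M_\ell}.$$
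Each $\mu_{c,\ell}$ is a probability distribution. With $M_{-1}=0$, the numbers $M_\ell$ increase strictly to $M_L=|\Omega|$.

**Noise.** Let $\xi_\lambda$ be the continuous-time chain on $\{0,\dots,L\}$ that starts at $0$ and is absorbed at $L$. From $\ell<L$ it moves up and down at rates
$$q_\ell^+=\frac{\gamma_\ell M_{\ell+1}}{M_{\ell+1}-M_\ell},\qquad q_\ell^-=\frac{\gamma_\ell M_{\ell-1}}{M_\ell-M_{\ell-1}} .$$
Put $\mu_c^\lambda=\sum_\ell\Pr(\xi_\lambda=\ell)\,\mu_{c,\ell}$.

**Decoys.** A *ladder* $W$ is a sequence of sets $W_0\subset\dots\subset W_L=\Omega$ with $|W_\ell|=M_\ell$. Set $W_{-1}=\emptyset$ and
$$U_W^\lambda=\sum_\ell\Pr(\xi_\lambda=\ell)\,\mathrm{Unif}(W_\ell).$$

**The dataset.** Choose independently a uniform index $J\in[D]$, a uniform layout, and uniform ladders $W^j$ for $j\ne J$. These choices fix the dataset on $\Omega^D$. To draw an example of class $c$, first draw a fresh $\lambda$ uniformly from $[0,\Lambda]$. Then draw the attributes independently, with
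$$x_J\sim\mu_c^\lambda,\qquad x_j\sim U_{W^j}^\lambda\quad(j\ne J).$$
The example in Section 3.1 is the case $L=1$, $s_0=1$.

### B.2 Unlabeled Detectors on the Decoy Dataset

**Lemma B.1.** *For every split $S$, every unlabeled detector has expected advantage at most $1/(D\Lambda)$ on the decoy dataset. This holds for any number of examples, and even if the detector is given $P_S$.*

**Summary.** The label attribute has the same ID law as a decoy. Making it OOD has the same average effect as differentiating in $\lambda$, and the derivative integrates to a boundary term.

*Proof.* Fix $S$.

$(C_1)$ *The label attribute has a ladder.* Let $I_\ell=\bigcup_{c\in S}B_{c,\ell}$, $O_\ell=\bigcup_{c\notin S}B_{c,\ell}$ and $W_\ell=B_{<\ell}\cup I_\ell$. Then $W$ is a ladder. It is uniformly distributed, because the law of the layout is invariant under permutations of $\Omega$. Write $U_\ell=\mathrm{Unif}(W_\ell)$. From the definition of $\mu_{c,\ell}$,
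$$\frac1k\sum_{c\in S}\mu_{c,\ell}=U_\ell,\qquad \nu_\ell:=\frac1{K-k}\sum_{c\notin S}\mu_{c,\ell}=U_\ell+\gamma_\ell\big(\mathrm{Unif}(O_\ell)-\mathrm{Unif}(I_\ell)\big).\tag{3}$$
For $\ell=L$, the second formula is read as $\nu_L=U_L$.

$(C_2)$ *The OOD shift is a derivative.* For $\ell<L$ we have $I_\ell\subseteq W_\ell\setminus W_{\ell-1}$ and $O_\ell\subseteq W_{\ell+1}\setminus W_\ell$. Given $W$, the law of the layout is invariant under permutations within each of these differences. Hence
$$\begin{aligned}\mathbb E[\nu_\ell\mid W]-U_\ell&=\gamma_\ell\big(\mathrm{Unif}(W_{\ell+1}\setminus W_\ell)-\mathrm{Unif}(W_\ell\setminus W_{\ell-1})\big)\\&=q_\ell^+(U_{\ell+1}-U_\ell)+q_\ell^-(U_{\ell-1}-U_\ell).\end{aligned}$$
The second line uses
$$\mathrm{Unif}(W_\ell\setminus W_{\ell-1})=\frac{M_\ell U_\ell-M_{\ell-1}U_{\ell-1}}{M_\ell-M_{\ell-1}},$$
and terms involving $U_{-1}$ have coefficient zero. Thus $\mathbb E[\nu_\ell\mid W]-U_\ell$ is the generator of $\xi$ applied to $\ell\mapsto U_\ell$. This also holds at $\ell=L$, where both vanish. With $\nu^\lambda=\sum_\ell\Pr(\xi_\lambda=\ell)\nu_\ell$, fact $(P_3)$ gives
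$$\mathbb E[\nu^\lambda\mid W]=U_W^\lambda+\frac{d}{d\lambda}U_W^\lambda.\tag{4}$$

$(C_3)$ *The derivative integrates out.* Set $W^J=W$ and $\mathbf W=(W^1,\dots,W^D)$. Given any value of $J$, these ladders are independent and uniform. So $\mathbf W$ is independent of $J$. Let $\Pi^\lambda=\bigotimes_jU^\lambda_{W^j}$. By (3),
$$P_S=\frac1\Lambda\int_0^\Lambda\Pi^\lambda\,d\lambda,$$
which depends only on $\mathbf W$. The formula for $Q_S$ has $\nu^\lambda$ in place of the $J$th factor. Applying (4), averaging over $J$ and using the product rule, we obtain
$$\mathbb E[Q_S\mid\mathbf W]-P_S=\frac1{D\Lambda}\int_0^\Lambda\frac{d}{d\lambda}\Pi^\lambda\,d\lambda=\frac{\Pi^\Lambda-\Pi^0}{D\Lambda}.$$

$(C_4)$ *Conclusion.* Averaged over its training data, the detector's output is a function $\bar h:\Omega^D\to[0,1]$ that depends only on $\mathbf W$. Its expected advantage is $\mathbb E(\Pi^\Lambda-\Pi^0)(\bar h)/(D\Lambda)\le1/(D\Lambda)$. ∎

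### B.3 A Labeled Detector for the Decoy Dataset

Let $\omega_\ell=\Lambda^{-1}\int_0^\Lambda\Pr(\xi_\lambda=\ell)\,d\lambda$ and $\bar\gamma=\sum_\ell\omega_\ell\gamma_\ell$. Every $\omega_\ell$ is positive, since all upward rates below $L$ are positive.

**Lemma B.2.** *If $0<\gamma<\bar\gamma$, one labeled detector reaches level $\gamma$ on every realization and every split. With all parameters other than $D$ fixed, it uses $O(\ln D)$ examples and time polynomial in $D$.*

*Proof.*

$(C_1)$ *The target rule.* Consider flagging $x$ when the owner of $x_J$ is outside $S$. Both $U_\ell$ and $\nu_\ell$ spread mass $1-\gamma_\ell$ uniformly over $B_{<\ell}$, and a fraction $1-p$ of that set has its owner outside $S$. The remaining mass lies on $I_\ell$ and $O_\ell$, respectively. So the rule has false alarm rate $(1-p)(1-\bar\gamma)$ and detection rate $1-p(1-\bar\gamma)$.

$(C_2)$ *The rule can be read from class frequencies.* Let $\pi(j,a,c)=\Pr(x_j=a,\ y=c)$ for a labeled ID example, and let $\Delta=\min_{\ell<L}\omega_\ell/M_\ell$. Suppose that $a\in B_{c,\ell}$ with $c\in S$. Since $k\ge2$, there is another class $c'\in S$, and
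$$\pi(J,a,c)-\pi(J,a,c')=\omega_\ell/M_\ell\ge\Delta .$$
If $j\ne J$, or if the owner of $a$ is outside $S$, then $\pi(j,a,c)$ is the same for all $c\in S$.

$(C_3)$ *The detector.* Estimate $\pi$ by empirical frequencies. Call $(j,a)$ *informative* if its estimates for two observed classes differ by more than $\Delta/2$. Flag $x$ if none of the pairs $(j,x_j)$ is informative.

If every ID class is observed and every estimate has error below $\Delta/4$, this is the rule of $(C_1)$. By $(P_1)$, the probability of failure is at most
$$ke^{-n/k}+2kD|\Omega|e^{-n\Delta^2/8}.$$
Some $n=O(\ln D)$ makes this at most $\min(p,1-p)(\bar\gamma-\gamma)$. The detector then reaches level $\gamma$. ∎

### B.4 Choice of Parameters

**Lemma B.3.** *For all $\gamma\in(0,1)$ and $\eta>0$, there are $L,s_0,\dots,s_{L-1},\Lambda$ with $\bar\gamma>\gamma$ and $(\ln|\Omega|)/\Lambda\le\psi(\gamma)+\eta$.*

**Summary.** With geometric block sizes, the chain climbs at speed about $\gamma$. It can run for time about $L/\gamma$ before absorption, and $\ln|\Omega|$ is about $L\ln\rho(\gamma)$.

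*Proof.* By continuity, choose $\gamma<v_1<v_2<v_3<1$ with $v_3\ln\rho(v_1)<\psi(\gamma)+\eta$. Write $\rho=\rho(v_1)$. Let $s_0=1$, let $s_\ell=\lceil\rho s_{\ell-1}\rceil$ for $1\le\ell<L$, and let $\Lambda=L/v_3$. We will take $L$ large.

$(C_1)$ *Limiting rates.* Continue the recursion for $s_\ell$ indefinitely, and define $M_\ell,\gamma_\ell,q_\ell^\pm$ from this infinite sequence. The values of $\gamma_\ell$ for $\ell<L$ and of $q^\pm_\ell$ for $\ell<L-1$ agree with those of the finite construction.

We have $s_{\ell+1}/s_\ell\to\rho$. The ratio $\sum_{i<\ell}s_i/s_\ell$ is at most $1/(\rho-1)$ and tends to that value. Hence
$$\gamma_\ell\ge\frac{k}{k+K/(\rho-1)}=v_1,\qquad \gamma_\ell\to v_1,\qquad \frac{M_{\ell+1}}{M_\ell}\to\rho .$$
It follows that $q_\ell^+\to v_1\rho/(\rho-1)$ and $q_\ell^-\to v_1/(\rho-1)$. These limits differ by $v_1$.

$(C_2)$ *Absorption is unlikely.* Since $v_1<v_2$, we can fix a small $\theta>0$ such that
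$$q_\ell^+(e^\theta-1)+q_\ell^-(e^{-\theta}-1)\le\theta v_2$$
for all large $\ell$. Let $\xi'$ be the chain stopped on reaching $L-1$, and let $f(\ell)=e^{\theta\ell}$. Its generator satisfies $\mathcal Lf\le\theta v_2f+C_0$, where $C_0$ covers the finitely many exceptional states and does not depend on $L$. By $(P_3)$ and Grönwall's inequality,
$$\mathbb Ef(\xi'_\Lambda)\le\Big(1+\frac{C_0}{\theta v_2}\Big)e^{\theta v_2\Lambda}.$$
Markov's inequality now gives, as $L\to\infty$,
$$\Pr(\xi_\Lambda=L)\le\Pr(\xi'_\Lambda=L-1)=O\big(e^{-\theta L(1-v_2/v_3)}\big)\to0 .$$

$(C_3)$ *Conclusion.* Since $L$ is absorbing, $\bar\gamma\ge v_1\Pr(\xi_\Lambda<L)$, which tends to $v_1>\gamma$. Also $(\ln|\Omega|)/L\to\ln\rho$, so $(\ln|\Omega|)/\Lambda\to v_3\ln\rho<\psi(\gamma)+\eta$. ∎

### B.5 Proof of Theorem 3.1

**Summary.** A random serial number makes the label a function of the input. It tells an unlabeled detector nothing unless a serial number repeats.

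*Proof.* Take the parameters of Lemma B.3 with $\eta/2$ in place of $\eta$. For a small $\zeta>0$, set
$$\sigma=2^{\lceil3\zeta b\rceil},\qquad D=\Big\lfloor\frac{b-\log_2(K\sigma)}{\log_2|\Omega|}\Big\rfloor .$$

$(C_1)$ *Deterministic labels.* Independently of the decoy dataset, partition $[K\sigma]$ uniformly at random into $K$ parts of size $\sigma$, one for each class. Append to each example an independent uniform serial number from the part of its class. The classes now have disjoint supports. There are $|\Omega|^DK\sigma\le2^b$ possible inputs, which we encode as $b$-bit integers. The detector of Lemma B.2 ignores the serial number. This proves properties 1 and 2.

$(C_2)$ *Serial numbers do not help.* Consider $m\le2^{\zeta b}$ training examples and one test example, either ID or OOD. Condition on their classes and attributes. Two given serial numbers coincide with probability at most $1/\sigma$. The joint law of the serial numbers is invariant under permutations of $[K\sigma]$. So, given that they are distinct, they form a uniform tuple of distinct values.

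Replacing them by an independent uniform tuple of distinct values therefore changes the flagging probability by at most $\binom{m+1}2/\sigma$. After this replacement, the serial numbers are internal randomness of the detector, and Lemma B.1 applies. Counting both test cases, the expected advantage is at most
$$\frac1{D\Lambda}+\frac{m(m+1)}\sigma\ \le\ \frac{(1+o(1))(\psi(\gamma)+\eta/2)}{(1-3\zeta)\,b\ln2}+2^{1-\zeta b}.$$
For small $\zeta$ and large $b$, this proves property 3. ∎

### B.6 Proof of Theorem 3.2

**Summary.** We fit a penalized density model to the ID data and compare it with the model that would be fitted to $\bar P$. Each model can be improved on the other's distribution by one update along the labeled detector's output. The two improvements add up to the required log-likelihood gap.

**Hypothesis.** The labeled detector has false alarm rate $\alpha'\le\alpha$ and detection rate $\beta'\ge\beta$ on the dataset.

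**Thesis.** The unlabeled detector in $(C_1)$, whose definition does not depend on the dataset, has advantage at least $(\psi(\alpha,\beta)-\eta)/\ln N$.

*Proof.* Take $t$ and $\rho$ from (2), and put
$$r_1=t/\alpha,\qquad r_2=(1-t)/(1-\alpha).$$
Then $r_1>1>r_2$ and $\rho=r_1/r_2$. Let $\kappa\in(0,1)$ be a small constant, fixed in $(C_7)$. In $(C_1)$–$(C_6)$, constants in $O(\cdot)$ depend only on $p,\alpha,\beta$.

$(C_1)$ *The detector.* Let $\mathcal H$ be the set of all possible outputs of the labeled detector, so $|\mathcal H|\le(NK)^n$. For $h\in\mathcal H$, write $h_1=h$ and $h_2=1-h$. Let $\mathrm{clip}$ be the projection onto $[\kappa/N,\,1+\kappa/N]$, and let $R=\ln(1+N/\kappa)$.

An *update* replaces a function $g$ on $\mathcal X$ by
$$\mathrm{clip}\big(g\cdot(a_1h_1+a_2h_2)\big),\qquad h\in\mathcal H,\quad a_1,a_2\in\{1,e^{\pm\kappa},r_1^{\pm1},r_2^{\pm1}\}.$$
A *model* is a function obtained from $g_0\equiv1/N$ by finitely many updates, and $\mathrm{len}(g)$ is the least number needed. Models need not sum to one. For every model, $\ln g$ lies in the same interval of length $R$. For a distribution $P$, define
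$$F_P(g)=\sum_x\Big[\big(P(x)+\tfrac\kappa N\big)\ln g(x)-g(x)\Big]-\kappa^2\,\mathrm{len}(g).$$
We have $F_P(g)-F_P(g_0)\le2R+1-\kappa^2\mathrm{len}(g)$. So a maximizing model exists, and every maximizer has length at most $T=\lfloor(2R+1)/\kappa^2\rfloor$.

Let $\hat P$ be the empirical distribution of the $m$ unlabeled examples. The detector chooses a maximizer $\hat g$ of $F_{\hat P}$ and returns
$$\hat h(x)=\frac{\ln(1+\kappa/N)-\ln\hat g(x)}R\in[0,1].$$
Its advantage is $\mathbb E(P_S-Q_S)(\ln\hat g)/R$. For the analysis, we also fix a maximizer $\bar g$ of $F_{\bar P}$. It does not depend on $S$.

$(C_2)$ *Sampling error.* Let $\mathcal G$ be the set of models of length at most $T+1$. One of the updates is the identity, so $|\mathcal G|\le(49|\mathcal H|)^{T+1}$. Set
$$Z=\max_{g\in\mathcal G}\big|(\hat P-P_S)(\ln g)\big|,\qquad m=\Big\lceil\frac{R^2\ln(2|\mathcal G|)}{2\kappa^4}\Big\rceil .$$
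By $(P_2)$, $\mathbb EZ\le\kappa^2$. By the choice of $\hat g$,
$$F_{P_S}(\hat g)\ge F_{P_S}(g)-2Z\qquad(g\in\mathcal G).\tag{5}$$
The set $\mathcal G$ contains $\hat g$, $\bar g$ and all their single updates.

$(C_3)$ *The gain from one update.* If $g'$ is the update of $g$ by $(h,a_1,a_2)$, then
$$F_P(g')-F_P(g)\ge\sum_{i=1}^2\big[P(h_i)\ln a_i-(a_i-1)g(h_i)\big]-\kappa\max_i|\ln a_i|-\kappa^2.\tag{6}$$
Indeed, the summand of $F_P$ at $x$ is concave in $g(x)$ and is maximized at $P(x)+\kappa/N$, which lies in the clipping interval. So clipping cannot decrease it. For the unclipped update, concavity gives $\ln(a_1h_1+a_2h_2)\ge h_1\ln a_1+h_2\ln a_2$. The weights $\kappa/N$ have total mass $\kappa$, and the length grows by at most one. This proves (6).

$(C_4)$ *Both models are accurate on $\mathcal H$.* Fix $h\in\mathcal H$ and $i\in\{1,2\}$. Update $\hat g$ with $a_i=e^{\pm\kappa}$ and the other multiplier equal to $1$. With $\delta=2\kappa+2Z/\kappa$, inequalities (5) and (6) give
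$$\pm\kappa P_S(h_i)-(e^{\pm\kappa}-1)\hat g(h_i)\le\kappa\delta .$$
Rearranging,
$$\frac{\kappa}{e^\kappa-1}\big(P_S(h_i)-\delta\big)\le\hat g(h_i)\le\frac{\kappa}{1-e^{-\kappa}}\big(P_S(h_i)+\delta\big).$$
The two fractions lie in $[1-\kappa,1]$ and $[1,1+\kappa]$, respectively. The same argument applies to $\bar g$ and $\bar P$, with $0$ in place of $Z$. Therefore
$$|\hat g(h_i)-P_S(h_i)|\le5\kappa+4Z/\kappa,\qquad|\bar g(h_i)-\bar P(h_i)|\le5\kappa.\tag{7}$$

$(C_5)$ *Comparing the models.* Update $\bar g$ by $(h,1/r_1,1/r_2)$, and use (5) and (6):
$$F_{P_S}(\hat g)-F_{P_S}(\bar g)\ge\sum_i\big[-P_S(h_i)\ln r_i-(1/r_i-1)\bar g(h_i)\big]-O(\kappa)-2Z .$$
Update $\hat g$ by $(h,r_1,r_2)$, and use (6) and the optimality of $\bar g$:
$$F_{\bar P}(\bar g)-F_{\bar P}(\hat g)\ge\sum_i\big[\bar P(h_i)\ln r_i-(r_i-1)\hat g(h_i)\big]-O(\kappa).$$
Add these inequalities. On the left, all terms that do not involve $P_S$ or $\bar P$ cancel. On the right, substitute (7). For every $h\in\mathcal H$, we obtain
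$$\begin{aligned}(P_S-\bar P)(\ln\hat g-\ln\bar g)\ \ge\ &(\bar P-P_S)(h)\ln\rho+\Big[1-\sum_ir_iP_S(h_i)\Big]\\&+\Big[1-\sum_i\frac{\bar P(h_i)}{r_i}\Big]-O(\kappa+Z/\kappa).\end{aligned}\tag{8}$$

$(C_6)$ *Averaging over the split.* Let $h$ be the labeled detector's output on a fresh labeled sample from the same split, and take expectations in (8). Since $\bar g$ does not depend on $S$, (1) shows that the left side becomes $(1-p)\,\mathbb E(P_S-Q_S)(\ln\hat g)$.

On the right, $\mathbb EP_S(h)=\alpha'$ and $\mathbb E\bar P(h)=t':=p\alpha'+(1-p)\beta'$. The first term becomes
$$(1-p)(\beta'-\alpha')\ln\rho\ge(1-p)\psi(\alpha,\beta).$$
Since $r_1\alpha+r_2(1-\alpha)=1$ and $t/r_1+(1-t)/r_2=1$, the two brackets become
$$(r_1-r_2)\Big[(\alpha-\alpha')+\frac{t'-t}{r_1r_2}\Big]\ \ge\ (r_1-r_2)(\alpha-\alpha')\Big(1-\frac p{r_1r_2}\Big).$$
Here we used $t'-t\ge-p(\alpha-\alpha')$. Concavity of $u(1-u)$ gives $t(1-t)\ge p\alpha(1-\alpha)$, that is, $r_1r_2\ge p$. The brackets therefore have nonnegative total expectation. Using $\mathbb EZ\le\kappa^2$, we conclude that
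$$\mathbb E(P_S-Q_S)(\ln\hat g)\ge\psi(\alpha,\beta)-O(\kappa).$$

$(C_7)$ *Conclusion.* Fix $\kappa$ so that this error is at most $\eta/2$. Then $R/\ln N\to1$, so the advantage is at least $(\psi(\alpha,\beta)-\eta)/\ln N$ for large $N$. Both $R$ and $T$ are at most a constant times $\ln N$. Hence $m\le Cn\ln(NK)(\ln N)^3$. ∎

### B.7 Proofs of the Corollaries

*Proof of Corollary 3.3.* Fix a small $\eta>0$, and note that a detector may ignore surplus examples. For any $(n,\gamma)$-detectable family, apply Theorem 3.2 with the rates of Definition 2.2. It needs $O(nb^4)$ examples, so $V_b\ge(\psi(\gamma)-\eta)/(b\ln2)$ for large $b$.

Conversely, for large $b$, the realizations of the dataset in Theorem 3.1 form an $(n,\gamma)$-detectable family, and $m\le2^{\zeta b}$. A detector's smallest advantage on this family is at most its expected advantage. So $V_b\le(\psi(\gamma)+\eta)/(b\ln2)$. Let $\eta\to0$. ∎

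*Proof of Corollary 4.1.*

$(C_1)$ *From detectors to scores.* Given a detector's output $h$, draw $u$ uniformly from $[0,1]$ and use the score $\mathbf 1\{h(x)>u\}$. Its AUROC is $1/2$ plus half the advantage.

$(C_2)$ *From scores to detectors.* Given a scoring method with AUROC $a$, draw $r$ further ID examples. Flag an input if it outscores all of them, breaking ties with independent uniform variables. The false alarm rate is $1/(r+1)$ by exchangeability. The detection rate is at least $1-r(1-a)$ by a union bound. For $r=1$, the advantage is exactly $a-1/2$.

$(C_3)$ *Lower bound.* Apply $(C_2)$ to the labeled method with $r=\lfloor\varepsilon^{-1/2}\rfloor$. Theorem 3.2 then applies with $\alpha=\sqrt\varepsilon$ and $\beta=1-\sqrt\varepsilon$. Here $\beta-\alpha\ge1/2$ and
$$\rho\ge\frac t\alpha\ge1+\frac{1-p}{2\sqrt\varepsilon}.$$
Applying $(C_1)$ to the resulting unlabeled detector gives the lower bound.

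$(C_4)$ *Upper bound.* Use Theorem 3.1 with $\gamma=1-2\varepsilon$. By $(C_1)$, the labeled AUROC is at least $1-\varepsilon$. By $(C_2)$ with $r=1$, an unlabeled method's AUROC minus $1/2$ is the advantage of a detector with $m+1$ examples. Property 3 bounds this advantage, and $\psi(1-2\varepsilon)\le\ln(1+1/(2p\varepsilon))$. ∎

### B.8 Proof of Proposition 4.2

*Proof.* Take $N\ge2/\varepsilon$ with $N-1$ a positive multiple of $k$. Choose $x_0\in\mathcal X$ uniformly, and divide the other points into $k$ equal blocks. Each class in $S$ gives mass $k/N$ to every point of its own block and mass $1/N$ to $x_0$. Every class outside $S$ is the point mass at $x_0$.

Then $P_S$ is uniform for every $x_0$, and $Q_S$ is uniform on average. The unlabeled sample is independent of $x_0$, so every unlabeled detector has expected advantage zero.

A labeled detector can flag any point that it has seen with two different labels. Only $x_0$ can be flagged, so the false alarm rate is at most $1/N\le\varepsilon/2$. The detection rate tends to $1$ as $n$ grows. ∎
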